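# A GÂTEAUX DIFFERENTIABILITY SPACE WITH A NOWHERE SUBDIFFERENTIABLE LIPSCHITZ FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, in ZFC, a nonseparable Banach space $X$ such that continuous convex functions on $X$, and on all its finite powers, are Gâteaux differentiable on dense sets, while some 1-Lipschitz function on $X$ has no Gâteaux subgradient and no Gâteaux supergradient at any point. Its $\varepsilon$-subdifferentials are empty as well, for every $\varepsilon<1$. Thus Fabian's subdifferential characterization of Asplund spaces has no analogue for Gâteaux differentiability spaces. For the Gâteaux and Hadamard subdifferentials, dense differentiability of convex functions implies neither the approximate mean value inequality nor the subdifferential criteria for coercivity, Lipschitz behavior, cone-monotonicity, quasiconvexity and convexity.

## 1. INTRODUCTION

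Borwein and Preiss [3], extending a line of work begun by Asplund [1], proved that a smooth norm produces subgradients for arbitrary lower semicontinuous functions. Aussel, Corvellec and Lassonde [2] made this into a general theory. If a Banach space has a norm which is smooth for a subdifferential $\partial$, then lower semicontinuous functions are densely $\partial$-subdifferentiable and satisfy an approximate mean value inequality of the type found by Zagrodny [20]. Their main qualitative properties can then be read from $\partial$. One consequence [2, Corollary 3.3] concerns convex functions only: continuous convex functions are densely $\partial$-differentiable. This condition is necessary for the theory to hold, as one sees by applying dense subdifferentiability to concave functions. Is it sufficient?

For the Fréchet subdifferential it is. The condition then defines the Asplund spaces. Fabian [8] proved that lower semicontinuous functions on these spaces are densely Fréchet subdifferentiable, and the approximate mean value inequality holds there too [17].

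For the Gâteaux and Hadamard subdifferentials, the condition defines the *Gâteaux differentiability spaces* of Larman and Phelps [15]. The matching classes for nonconvex functions were introduced by Ioffe [11, 12], who asked only for Dini $\varepsilon$-subgradients on dense sets; see [13, 14] for their role in subdifferential calculus. The standard sufficient conditions are the Asplund property, a Gâteaux smooth norm [3], or a Lipschitz Gâteaux smooth bump function [6]. In the other direction, Moors and Somasundaram [16] found a Gâteaux differentiability space that is not weak Asplund. Their theorem concerns the size of the set where a convex function is differentiable. To our knowledge, it has remained undecided whether subgradients of nonconvex functions must exist in a Gâteaux differentiability space. We show that they can be absent altogether.

**Theorem 1.1.** *There exist a real Banach space $X$ of density continuum and a 1-Lipschitz function $f:X\to\mathbb R$ with the following properties.*

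(i) *For every $n\ge1$ and every Asplund space $Z$ (possibly $Z=\{0\}$), each continuous convex function on an open convex subset of $X^n\times Z$ is Gâteaux differentiable on a dense subset of its domain.*

(ii) *For every $x\in X$ there are unit vectors $v_+,v_-$ such that*
$$f(x+\lambda v_\pm)=f(x)\pm|\lambda|\qquad\text{for all }\lambda\in\mathbb R .$$

The corners in (ii) are as sharp as the Lipschitz constant permits. They exclude $\varepsilon$-subgradients for all $\varepsilon<1$, so $X$ lies outside even Ioffe's approximate classes. Assertion (i) shows that the failure is not caused by the passage to products that is usual in subdifferential calculus. No set-theoretic hypothesis is used.

The space consists of functions on a tree of height $\omega_1$. The supremum functional on it has a corner at $x$ unless the supremum is reached in one of countably many places determined by $x$. A Lipschitz partition of unity lets a nonconvex function detect these places and move its maximum away from them. We arrange that no convex function can always do the same.

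Section 2 defines a family of spaces, and §3 selects one of them by transfinite recursion. Assertion (ii) is proved in §4 and assertion (i) in §5. The consequences for the theory of [2] are drawn in §6.

## 2. NOTATIONS AND DEFINITIONS

We write $B_X$ for the closed unit ball of $X$ and $\mathfrak c$ for the cardinality of the continuum. For $g$ convex, $\partial g$ is the Fenchel subdifferential. A continuous convex $g$ is Gâteaux differentiable at $x$ if and only if $\partial g(x)$ is a singleton [18]. For $f:X\to\mathbb R$ and $\varepsilon\ge0$, let
$$\partial^G_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \langle x^*,v\rangle\le\liminf_{\lambda\searrow0}\frac{f(x+\lambda v)-f(x)}{\lambda}+\varepsilon\|v\|\quad\forall v\in X\Big\}.$$
Then $\partial^G:=\partial^G_0$ is the Gâteaux subdifferential. For locally Lipschitz $f$ it coincides with the Hadamard subdifferential $\partial^H$, and $\partial^G_\varepsilon$ with the Dini $\varepsilon$-subdifferential.

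The norms of $\ell_2$ and $\mathbb R^n$ are denoted by $|\cdot|$, and coordinates in $\ell_2$ are numbered from $0$. We identify $\mathbb R^n$ with the span of the coordinates $1,\dots,n$, and write $\pi$ for the orthogonal projection onto it. Put
$$\Theta:=\{\theta\in\ell_2\mid |\theta|=1,\ \theta_0\ne0\},\qquad\theta^0:=(1,0,0,\dots).$$
The symbol $\limsup_\theta$ refers to the filter of cofinite subsets of $\Theta$. All these subsets are dense in the unit sphere.

Let $L$ be the set of sequences in $\Theta$ of ordinal length at most $\omega_1$, ordered by extension. Let $T$ be the set of those of countable length, called *nodes*. A node is the root, a successor or a limit according to its length. We write $t\theta$ for $t$ followed by $\theta$, and $V_t:=\{p\in L\mid p\ge t\}$ for the *cone* at $t$.

Give $L$ the topology generated by the cones at successor nodes and their complements. The indicators of these cones identify $L$ with the set of downward closed chains of successor nodes, a closed subset of a Cantor cube. So $L$ is compact and zero-dimensional. The sets $V_r\setminus\bigcup_{\theta\in I}V_{p\theta}$ form a neighborhood base at $p$; here $r\le p$ is a successor or the root, and $I$ is finite (empty if $p\notin T$). Hence $T$ is dense, all cones are closed, and the following hold.

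- Every neighborhood of a node $t$ contains $V_{t\theta}$ for all but finitely many $\theta$.
- If $U$ is a neighborhood of a limit node $t$, then $U\cup V_t$ contains $V_r$ for some successor $r<t$.

For functions defined on $T$, limits as $s\to p$ are taken over $s\in T$, with $s=p$ allowed, and "on $V$" means "on $V\cap T$".

Define $e_t:T\to\ell_2$ by $e_t(s):=\theta$ if $s\ge t\theta$, and $e_t(s):=0$ if $s$ is not strictly above $t$. This map is constant near each point $p\neq t$, and $e_t(r\theta)=e_t(r)$ for $r\ne t$. Its $j$-th coordinate is $e_t^j$.

**Definition 2.1.** A function $x$ on $T$ is *flat* at a node $t$ if it is constant on $V_t$ and $x(s)\to x(t)$ as $s\to t$. The set of nodes at which it is not flat is $\operatorname{supp}x$.

**Definition 2.2.** A *chart* at $t$ is a bounded map $E_t:T\to\ell_2$ such that
$$E_t=e_t\ \text{ on }V_t,\qquad E^0_t=e^0_t\ \text{ on }T,\qquad\limsup_{s\to t}|E_t(s)|\le1 .$$
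Given a system of charts $E=(E_t)_{t\in T}$, let $X(E)$ be the space of bounded $x:T\to\mathbb R$ with countable support such that for every node $t$ there is $w\in\ell_2$ with
$$x(s)=x(t)+\langle w,E_t(s)\rangle+o(1)\qquad(s\to t).\tag{2.1}$$
It carries the supremum norm $\|\cdot\|$. The system is *admissible* if $\langle w,E_t\rangle\in X(E)$ for all $t\in T$ and $w\in\ell_2$.

Taking $s=t\theta$ in (2.1) shows that $w=:w_t(x)$ is unique and does not depend on the chart. It also shows that
$$z_t(x)(\theta):=x(t\theta)-x(t)-\langle w_t(x),\theta\rangle$$
defines an element of $c_0(\Theta)$, and that
$$|x(t)|+|w_t(x)|=\limsup_\theta|x(t\theta)|.\tag{2.2}$$
If $x$ is flat at $t$, then (2.1) holds with $w=0$, whatever the chart, and $z_t(x)=0$. Thus *whether $x$ belongs to $X(E)$ depends only on the charts at the nodes of $\operatorname{supp}x$.* Since supports are countable, each $x\in X(E)$ is constant near each point of $L\setminus T$.

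**Proposition 2.3.** (i) *$X(E)$ is a Banach space. It contains $C(L)$ and is stable under multiplication by $\varphi\in C(L)$, with $w_t(\varphi x)=\varphi(t)w_t(x)$.*

(ii) *If $\langle w,e_t\rangle=\langle w,E_t\rangle$, this function belongs to $X(E)$. In particular, $e_t^0\in X(E)$.*

(iii) *The union $\mathcal F$ of all the spaces $X(E)$ has cardinality $\mathfrak c$.*

*Proof.* (i) By (2.2) the maps $w_t$ are continuous, so (2.1) passes to uniform limits. Countability of supports does too. For $t$ a successor, the support of $1_{V_t}$ consists of the predecessors of $t$. This gives the remaining claims for locally constant $\varphi$, and such functions are dense in $C(L)$.

(ii) The function is supported by $\{r\mid r\le t\}$, is constant near each $r\neq t$, and satisfies (2.1) at $t$.

(iii) Let $M$ be a countable downward closed set containing the root and $\operatorname{supp}x$. For $s\notin M$ we have $x(s)=x(t)$, where $t$ is the shortest initial segment of $s$ outside $M$. If $t$ is a limit node, then $x(t)$ is the limit of $x$ along its predecessors. Hence $x$ is determined by $M$ and $(x(r),w_r(x),z_r(x))_{r\in M}$. There are $\mathfrak c$ such data. $\square$

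We regard $X(E)^n$ as a space of $\mathbb R^n$-valued functions, normed by $\sup_s|y(s)|$. Then (2.1) reads $y(s)=y(t)+W_t(y)E_t(s)+o(1)$, with $W_t(y):\ell_2\to\mathbb R^n$ linear and bounded. It follows that
$$\limsup_{s\to t}|y(s)|\le\sup_{|q|\le1}|y(t)+W_t(y)q|=\limsup_\theta|y(t\theta)|\le\sup_{V_t}|y|.\tag{2.3}$$

## 3. CHOICE OF THE CHARTS

We want $X(E)$ to contain certain pointwise limits which are not uniform limits.

**Definition 3.1.** An *$n$-chain* is a sequence $(y_k,\varphi_k)_{k\ge0}$, with $y_k\in\mathcal F^n$ and $\varphi_k\ge0$ locally constant on $L$, which satisfies the following conditions.

- $|y_{k+1}-y_k|\le\varphi_k-\varphi_{k+1}$ on $T$.
- The limit $\varphi_\infty:=\lim\varphi_k$ has the form $\sum_{b\in J}\varphi_\infty(b)1_{V_b}$, where $J$ is a countable set of limit nodes with pairwise disjoint cones and $\varphi_\infty(b)>0$.
- Each $y_k$ is flat at each $b\in J$.

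The $y_k$ converge pointwise to a function $y_\infty$ with $|y_\infty-y_k|\le\varphi_k-\varphi_\infty$. The *limit* of the chain is
$$x:=y_\infty+\sum_{b\in J}\varphi_\infty(b)\,\pi e_b .$$
It satisfies
$$|x-y_k|\le\varphi_k\ \text{ on }T,\qquad x=x(b)+\varphi_\infty(b)\,\pi e_b\ \text{ on }V_b\quad(b\in J).\tag{3.1}$$
For $b\in J$, define $E_b:=e_b$ on $V_b$ and $E_b:=(x-x(b))/\varphi_\infty(b)\in\mathbb R^n$ off $V_b$. Since $y_k$ is flat at $b$,
$$\limsup_{s\to b}|x(s)-x(b)|\le\varphi_k(b)+|y_k(b)-y_\infty(b)|\longrightarrow\varphi_\infty(b)\qquad(k\to\infty).$$
So $E_b$ is a chart. We call it the chart *induced* by the chain.

**Lemma 3.2.** *Suppose that all $y_k$ belong to $X(E)^n$ and that $E_b$ is the induced chart for each $b\in J$. Then $x\in X(E)^n$, and $\langle w,E_b\rangle\in X(E)$ for all $b\in J$ and $w\in\ell_2$.*

*Proof.* At $b\in J$, (2.1) holds because $x-x(b)=\varphi_\infty(b)\pi E_b$. At nodes strictly above some $b\in J$, the function $x$ is flat.

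At any other node $t$ we have $\varphi_k(t)\to0$. Near $t$, both $|x-y_k|$ and $|y_l-y_k|$ for $l\ge k$ are at most $\varphi_k(t)$. By (2.2), $W_t(y_k)$ converges, and (2.1) holds for $x$ with the limit operator. If moreover $t$ is incomparable with all $b\in J$ and lies in no $\operatorname{supp}y_k$, then this operator is $0$ and $x=y_\infty$ is constant on $V_t$. So $x$ is flat at such $t$, and $\operatorname{supp}x$ is countable.

Finally,
$$\langle w,E_b\rangle=\langle\pi w,x-x(b)\rangle/\varphi_\infty(b)+\langle w-\pi w,e_b\rangle,$$
and Proposition 2.3(ii) applies to the last term. $\square$

An *$n$-scheme* is a family $(y_i,\varphi_i)$, indexed by the finite binary strings, which is an $n$-chain along each $\sigma\in\{0,1\}^{\mathbb N}$, and for which the corresponding sets $J_\sigma$ are pairwise disjoint. The limit along $\sigma$ is denoted by $x_\sigma$.

**Theorem 3.3** (Limits of schemes). *There is an admissible system $E$ with the following property. For every $n$ and every $n$-scheme with all $y_i\in X(E)^n$, we have $x_\sigma\in X(E)^n$ for uncountably many $\sigma$.*

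*Proof.* By Proposition 2.3(iii) there are $\mathfrak c$ schemes. List them in order type $\mathfrak c$, each occurring $\mathfrak c$ times. We assign countably many charts at each step and never change a chart. Thus fewer than $\mathfrak c$ nodes have charts at any step.

When a scheme $(y_i,\varphi_i)$ comes up, first give the chart $e_t$ to each node $t\in\bigcup_i\operatorname{supp}y_i$ that has none. It is now decided whether all $y_i$ will belong to $X(E)^n$. If so, choose a $\sigma$ not used before with this scheme, such that no node of $J_\sigma$ has a chart. This is possible because the $\mathfrak c$ sets $J_\sigma$ are pairwise disjoint. Give the nodes of $J_\sigma$ their induced charts.

At the end, give the chart $e_t$ to each remaining node $t$. Lemma 3.2 and Proposition 2.3(ii) yield both the stated property and admissibility. $\square$

From now on $E$ is this system and $X:=X(E)$. The space has cardinality $\mathfrak c$ and contains the $\mathfrak c$ functions $1_{V_t}$, $t$ a successor, which are at mutual distance $1$. So its density is $\mathfrak c$.

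*Remark 3.3.1.* Realizing one branch of each Cantor scheme by a recursion of length $\mathfrak c$ is a classical device; see van Douwen [5]. A recursion of this kind also underlies [16]. Prescribing how a space approaches a given fibre is the idea of Fedorchuk's resolutions [9].

## 4. A CORNER AT EVERY POINT

Let $w'_t(x)$ be $w_t(x)$ with its $0$-th coordinate replaced by $0$. Define the seminorm
$$[x]:=\sup_{t\in T}\max\{|w'_t(x)|,\|z_t(x)\|_\infty\}\le2\|x\| .$$
Note that $[e^0_t]=0$ for all $t$.

**Lemma 4.1.** *There is a map $a:X\to\ell_1(T\times\Theta)$ with nonnegative coordinates such that $\|a(x)-a(y)\|_1\le[x-y]$, and*
$$z_t(x)(\theta)\ne0\ \Rightarrow\ a_{t,\theta}(x)>0,\qquad w'_t(x)\ne0\ \Rightarrow\ a_{t,\theta^0}(x)>0 .$$

*Proof.* Let $\Gamma(x)$ be the countable set of indices at which $a(x)$ is required to be positive. For each index $\gamma$, the set $\{x\mid\gamma\in\Gamma(x)\}$ is open for the pseudometric $[x-y]$. By Stone's theorem [7, §4.4], this pseudometric has a base $\bigcup_{k\ge1}\mathcal O_k$, where each $\mathcal O_k$ is a disjoint family of nonempty open sets. For $O$ in this base, choose $a_O\ge0$ with $\|a_O\|_1\le1$ and with support $\bigcap_{x\in O}\Gamma(x)$. Put
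$$a(x):=\sum_{k\ge1}2^{-k-1}\sum_{O\in\mathcal O_k}\min\{1,\operatorname{dist}(x,X\setminus O)\}\,a_O ,$$
where distances refer to $[\cdot]$. Each inner sum is 2-Lipschitz. If $\gamma\in\Gamma(x)$, some basic set $O\ni x$ has $\gamma$ in the support of $a_O$. $\square$

For $\theta\in\Theta$, fix a unit vector $\theta^\perp$ orthogonal to $\theta$. Put
$$d_\theta(q):=\tfrac12\big(|\langle\theta^\perp,q\rangle|+|q_0|\big),\qquad\Phi_x(s):=\sum_{t,\theta}a_{t,\theta}(x)\,d_\theta(e_t(s)).$$
Then $\|\Phi_x-\Phi_y\|\le[x-y]$.

**Theorem 4.2** (Corners). *Let $V$ be the cone at a successor node, and let $u(x):=\sup_V(x+\Phi_x)$. For every $x\in X$ there is a node $r\in V$ such that*
$$u(x+\lambda e^0_r)\ge u(x)+|\lambda|\qquad\text{for all }\lambda\in\mathbb R .$$

*Proof.* Fix $x$ and write $G:=x+\Phi_x$ and $m:=u(x)$. For $t\in T$ and $q\in\ell_2$, let
$$\psi_t(q):=\sum_\theta a_{t,\theta}(x)d_\theta(q),\qquad k_t(q):=\langle w_t(x),q\rangle+\psi_t(q),\qquad\kappa_t:=\max_{|q|\le1}k_t(q).$$
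The maximum exists because the sublinear function $k_t$ is weakly continuous on the ball. We have $\kappa_t\ge|w_t(x)|$, and $\kappa_t=0$ only if $k_t=0$. Also
$$G(t\theta)=G(t)+k_t(\theta)+z_t(x)(\theta).\tag{4.1}$$
Taking $\limsup_\theta$ gives
$$G(t)+\kappa_t\le m\qquad(t\in V\cap T).\tag{4.2}$$
The series defining $\Phi_x$ converges uniformly, and $e_r$ is constant near $t$ for $r\ne t$. Hence
$$G(s)=G(t)+\langle w_t(x),E_t(s)\rangle+\psi_t(e_t(s))+o(1)\qquad(s\to t).$$
Considering separately the nodes $s>t$ and the others, we get
$$\limsup_{s\to t}G(s)\le G(t)+\kappa_t.\tag{4.3}$$

We claim that $G(r)=m$ for some node $r\in V$. By compactness there is $p\in V$ with $\limsup_{s\to p}G(s)=m$. If $p\notin T$, then $G$ is constant near $p$, because $x$ and $a(x)$ have countable supports, and the claim follows. Suppose that $p=t$ is a node. Then $G(t)+\kappa_t=m$ by (4.2) and (4.3), and we may assume $\kappa_t>0$.

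Choose a unit vector $q$ with $k_t(q)=\kappa_t$. The convex function $k_t$ lies below $\kappa_t|\cdot|$ and agrees with it at $q$. It is therefore Gâteaux differentiable at $q$, and so is each of its convex summands. There are two cases.

- If $\psi_t=0$, then $w'_t(x)=0$ and $z_t(x)=0$ by Lemma 4.1. Hence $q=\pm\theta^0$.
- If $\psi_t\neq0$, a positive multiple of $|q_0|$ is a summand, so $q\in\Theta$. Since $d_q$ is not differentiable at $q$, we have $a_{t,q}(x)=0$. Hence $z_t(x)(q)=0$.

In both cases $q\in\Theta$ and $z_t(x)(q)=0$. By (4.1), $G(tq)=m$, which proves the claim.

Now (4.2) gives $\kappa_r=0$, so $G(r\theta)=m+z_r(x)(\theta)$. Since $[e_r^0]=0$, the function $\Phi_x$ does not change when $\lambda e^0_r$ is added to $x$. Therefore
$$u(x+\lambda e^0_r)\ge\limsup_\theta\big(m+z_r(x)(\theta)+\lambda\theta_0\big)=m+|\lambda|.\qquad\square$$

*Proof of Theorem 1.1(ii).* Take the cones $V^+,V^-$ at two distinct nodes of length one, with the corresponding functions $u_+,u_-$. Put $f:=u_+-u_-$. Then $f$ is 1-Lipschitz for the equivalent norm
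$$|\!|\!|x|\!|\!|:=\max\Big\{\|x\|,\ \sup_{V^+}|x|+\sup_{V^-}|x|+2[x]\Big\}.$$
Given $x$, let $r_\pm\in V^\pm$ be the nodes from Theorem 4.2, and put $v_\pm:=e^0_{r_\pm}$. Then $|\!|\!|v_\pm|\!|\!|=1$, and $u_\mp$ is constant in the direction $v_\pm$. So $\pm(f(x+\lambda v_\pm)-f(x))\ge|\lambda|$. The Lipschitz bound turns this into an equality. $\square$

Assertion (i) does not depend on the choice of an equivalent norm, so we keep the supremum norm in the next section.

## 5. DIFFERENTIABILITY OF CONVEX FUNCTIONS

Let $Y:=X^n$, let $Z$ be an Asplund space, and give $Y\times Z$ the sum norm. Near any point of its open domain, a continuous convex function agrees with a Lipschitz convex function on the whole space. After translation and scaling, Theorem 1.1(i) thus reduces to the following statement.

**Theorem 5.1** (Point of differentiability). *Every 1-Lipschitz convex function $g:Y\times Z\to\mathbb R$ is Gâteaux differentiable at some point of norm at most $2$.*

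We fix $g$. Let $K:=\operatorname{dom}g^*$, a subset of the dual unit ball, and put $\hat\nu:=\nu-g^*(\nu)$ for $\nu\in K$. Thus $\hat\nu\le g$, with equality at a point exactly when $\nu$ is a subgradient there. For $y\in Y$ we write $\nu(y)$ for $\nu(y,0)$.

For a continuous linear functional $\nu$ on $Y$ and a clopen $U\subset L$, put
$$|\nu|(U):=\sup\{\nu(1_Uy)\mid y\in B_Y\}.$$
This is additive in $U$, so it extends to a Radon measure $|\nu|$ on $L$. If $|y|\le\varphi$ with $\varphi$ locally constant, then $|\nu(y)|\le\int\varphi\,d|\nu|$.

Let $\mathbb A$ be the Banach space of affine maps $\Lambda:Y\to Y\times Z$ of the form $\Lambda c=(Ac+v,\zeta)$. Here $A$ is a continuous $n\times n$ matrix function on $L$, $v\in Y$ and $\zeta\in Z$. The norm is $\|\Lambda\|:=\max_p\|A(p)\|+\|v\|+\|\zeta\|$.

A *position* is a triple $\mathfrak p=(C,\Lambda,a)$ with $\emptyset\ne C\subset B_Y$, $\Lambda\in\mathbb A$ and $a<m(\mathfrak p):=\sup_{c\in C}g(\Lambda c)$. Put
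$$\rho(\mathfrak p):=m(\mathfrak p)-a,\qquad S(\mathfrak p):=\{(\nu,c)\in K\times C\mid\hat\nu(\Lambda c)>a\}\neq\emptyset .$$
A position $\mathfrak p'=(C',\Lambda',a')$ *refines* $\mathfrak p$ if $C'\subset C$ and $a'\ge a+2\|\Lambda'-\Lambda\|$. This relation is transitive, and it implies
$$S(\mathfrak p')\subset S(\mathfrak p),\qquad\rho(\mathfrak p')+\|\Lambda'-\Lambda\|\le\rho(\mathfrak p).\tag{5.1}$$
A refinement with $C'=C$ is an *adjustment*. Increasing $a$ towards $m(\mathfrak p)$ is an example. For $0<\eta<1$, a pair $(\nu_0,c_0)\in K\times C$ is *$\eta$-deep* if $\hat\nu_0(\Lambda c_0)>m(\mathfrak p)-\eta\rho(\mathfrak p)/8$.

**Lemma 5.2.** *If $(\nu_0,c_0)$ is $\eta$-deep and $D\in B_{\mathbb A}$, there is an adjustment $\mathfrak p'$ of $\mathfrak p$ such that $\nu(Dc)>\nu_0(Dc_0)-\eta$ on $S(\mathfrak p')$.*

*Proof.* Write $m:=m(\mathfrak p)$, $s:=\rho(\mathfrak p)/4$ and $\delta:=\eta s/2$. Put $\Lambda':=\Lambda+sD$, $m':=\sup_{c\in C}g(\Lambda'c)$ and $a':=m'-\delta$. Then $a'\ge m-2s=a+2s$, so $\mathfrak p':=(C,\Lambda',a')$ is an adjustment. For $(\nu,c)\in S(\mathfrak p')$,
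$$m+s\nu(Dc)\ge\hat\nu(\Lambda'c)>m'-\delta\ge\hat\nu_0(\Lambda'c_0)-\delta>m+s\nu_0(Dc_0)-2\delta.\qquad\square$$

**Lemma 5.3.** *Let $0<\eta<1$. Every position has an adjustment $\mathfrak p'$ with any prescribed one of the following properties.*

(i) *For a given $D\in\mathbb A$, the oscillation of $\nu(Dc)$ on $S(\mathfrak p')$ is at most $\eta$.*

(ii) *For a given open $O\subset L$, there are a number $\beta$ and a clopen $U\subset O$ such that $\beta-\eta\le|\nu|(U)\le|\nu|(O)\le\beta$ on $S(\mathfrak p')$.*

(iii) *The restrictions to $Z$ of the functionals in $S(\mathfrak p')$ form a set of norm diameter at most $\eta$.*

*Proof.* Let $\emptyset\ne\mathcal D\subset B_{\mathbb A}$, and let $\beta(a)$ be the supremum of $\nu(Dc)$ over $D\in\mathcal D$ and $(\nu,c)\in S(C,\Lambda,a)$. This is a bounded nonincreasing function of $a$. Increase $a$ until $\beta:=\beta(a)$ is less than $\eta/2$ above its limit. There are then $D\in\mathcal D$ and an $\eta/2$-deep pair with $\nu_0(Dc_0)>\beta-\eta/2$. By Lemma 5.2, some adjustment satisfies
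$$\beta-\eta\le\nu(Dc)\le\sup_{D'\in\mathcal D}\nu(D'c)\le\beta\qquad\text{on }S(\mathfrak p').$$
Taking a singleton for $\mathcal D$ and rescaling gives (i). For (ii), take the constant maps with values $(y,0)$, where $y\in B_Y$ vanishes outside a clopen subset of $O$.

For (iii), consider the Lipschitz convex function $\gamma(\zeta):=\sup_{c\in C}g(\Lambda c+(0,\zeta))$ on $Z$. It is Fréchet differentiable at some $\zeta$ with $\|\zeta\|<\rho(\mathfrak p)/3$. Put $\Lambda':=\Lambda+(0,\zeta)$. For $a'<\gamma(\zeta)$ close to $\gamma(\zeta)$, the triple $(C,\Lambda',a')$ is an adjustment. The restrictions in question are $(\gamma(\zeta)-a')$-subgradients of $\gamma$ at $\zeta$ in the sense of convex analysis. By Fréchet differentiability, their diameter tends to $0$ as $a'\nearrow\gamma(\zeta)$. $\square$

The next lemma makes the measures attached to two positions almost disjoint outside a finite set.

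**Lemma 5.4.** *Let $\mathfrak p,\mathfrak q$ be positions and $0<\eta<1$. There are adjustments $\mathfrak p',\mathfrak q'$, a finite set $P\subset L$ and a finite clopen partition of $L$ with the following property. For each cell $U$, either $|\nu|(U)\le4\eta$ throughout $S(\mathfrak p')$, or $|\nu|(U\setminus P)\le4\eta$ throughout $S(\mathfrak q')$.*

*Proof.* Adjust $\mathfrak p$ so that $\beta-\eta\le|\nu|(L)\le\beta$ on $S(\mathfrak p)$, and fix an $\eta$-deep pair $(\nu_0,c_0)$. Let $P$ be the set of points of $|\nu_0|$-mass at least $\eta^2$.

By Lemma 5.3(ii), adjust $\mathfrak q$ and find a clopen $U_0\subset L\setminus P$ such that $|\nu|(L\setminus(U_0\cup P))\le\eta$ on $S(\mathfrak q)$. Partition $U_0$ into finitely many clopen sets of $|\nu_0|$-measure less than $\eta^2$. Adjust $\mathfrak q$ further, to $\mathfrak q'$, so that the $|\nu|$-measure of each of these sets oscillates by at most $\eta$ on $S(\mathfrak q')$.

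Fix a functional $\nu_1$ occurring in $S(\mathfrak q')$. Let $H$ be the union of those sets of the partition whose $|\nu_1|$-measure exceeds $\eta$. There are at most $1/\eta$ of them, so $|\nu_0|(H)\le\eta$. Each of the other sets has $|\nu|$-measure at most $2\eta$ on $S(\mathfrak q')$.

Choose $y\in B_Y$ vanishing on $H$ with $\nu_0(y)>\beta-3\eta$. Lemma 5.2 gives an adjustment $\mathfrak p'$ of $\mathfrak p$ with $\nu(y)>\beta-4\eta$, and hence $|\nu|(H)\le4\eta$, on $S(\mathfrak p')$. The required partition consists of $H$, $L\setminus U_0$ and the remaining sets. $\square$

*Proof of Theorem 5.1.*

**Step 1. A binary tree of positions.** We construct increasing finite sets $P_k\subset L$ and $\mathcal D_k\subset\mathbb A$, and successively finer finite clopen partitions $\mathcal U_k$ of $L$. For each binary string $i$ we construct a position $\mathfrak p_i=(C_i,\Lambda_i,a_i)$ with
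$$C_i=\{y\in Y\mid|y-y_i|\le\varphi_i\text{ on }T\}\cap\Omega_i,\qquad y_i\in Y .$$
For the empty string take $y_\emptyset=0$, $\varphi_\emptyset=1$, $\Omega_\emptyset=Y$, $\Lambda_\emptyset c=(c,0)$, and $a_\emptyset$ with $\rho(\mathfrak p_\emptyset)\le1/2$. For $i$ of length $k\ge1$ with parent $i'$, we require the following.

(a) $\mathfrak p_i$ refines $\mathfrak p_{i'}$, $a_i>a_{i'}$, $\rho(\mathfrak p_i)\le1/k$, and $|y_i-y_{i'}|\le\varphi_{i'}-\varphi_i$.

(b) On $S(\mathfrak p_i)$, each function $\nu(Dc)$ with $D\in\mathcal D_k$ has oscillation at most $1/k$, and the restrictions $\nu|_Z$ have diameter at most $1/k$.

(c) On each $U\in\mathcal U_k$, $\varphi_i$ is constant and $0\le\varphi_i-|\nu|(U\setminus P_k)\le1/k$ for all $(\nu,c)\in S(\mathfrak p_i)$.

(d) $\mathcal U_k$ separates the points of $P_k$, and $\varphi_i\le1/k$ on $P_k$.

(e) $\min\{\varphi_i,\varphi_j\}\le1/k$ for every other string $j$ of length $k$.

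(f) There are $c_i\in C_i$, $\chi_i\in Y^*$ and $\delta_i>0$ such that
$$\Omega_i=\{y\mid|\chi_j(y-c_i)|<\delta_i\text{ for all nonempty initial segments }j\text{ of }i\}.$$
The set defined by the corresponding weak inequalities is contained in $\Omega_{i'}\cap\{y\mid g(\Lambda_iy)>a_i\}$.

With $P:=\bigcup P_k$ and $M:=P\cap T$, we also require two closure properties.

(g) $M$ is downward closed and contains the root and all $\operatorname{supp}y_i$. The cells of the partitions generate the same algebra as the cones at the successor nodes of $M$.

(h) $\bigcup\mathcal D_k$ contains the maps sending $c$ to $(1_U\xi,0)$, to $(1_UE^j_t\xi,0)$ and to $(1_UQc,0)$. Here $U$ is any cell, $t\in M$, $j\ge0$, $\xi$ is a basis vector of $\mathbb R^n$, and $Q$ is a matrix unit.

The maps in (h) belong to $\mathbb A$ by admissibility. Each stage creates countably many demands that a node enter $P$ or that a map enter $\bigcup\mathcal D_k$. We meet finitely many at each stage, in such a way that all are eventually met.

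At stage $k$, let each string start with the position of its parent, and increase the level $a$ so that $\rho\le1/k$. Then proceed as follows. By (5.1), each adjustment preserves the estimates already obtained.

1. Apply Lemma 5.4 with $\eta=1/(4k)$ to every pair of distinct strings. Form $P_k$ from $P_{k-1}$, the finite sets so obtained, and the nodes now due.
2. By Lemma 5.3(ii), obtain for each $i$ a clopen $U_i\subset L\setminus P_k$ with $|\nu|(L\setminus(U_i\cup P_k))\le1/k$ on the current set $S$.
3. Choose $\mathcal U_k$ finer than $\mathcal U_{k-1}$ and the partitions from item 1, and separating the points of $P_k$. Require also that each $U_i$, and each cone at a successor node of $P_k$, be a union of cells.
4. Choose $\mathcal D_k$. By Lemma 5.3, secure (b), and make $|\nu|(U\setminus P_k)$ oscillate by at most $1/k$ for every $U\in\mathcal U_k$.

Let $(C_{i'},\Lambda_i,a_i)$ be the position so reached for $i$. On $U\in\mathcal U_k$, define $\varphi_i$ as the supremum of $|\nu|(U\setminus P_k)$ over $S(C_{i'},\Lambda_i,a_i)$. Then (c), (d) and (e) hold. Moreover $\varphi_i\le\varphi_{i'}$, by (c) for $i'$, or because $|\nu|(L)\le1$ if $k=1$.

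Choose $c_i\in C_{i'}$ with $g(\Lambda_ic_i)>a_i$, and choose $\nu_i\in\partial g(\Lambda_ic_i)$. Put
$$y_i:=c_i+\frac{\varphi_i}{\varphi_{i'}}(y_{i'}-c_i),$$
with $0/0:=0$. Then $y_i\in Y$, $|c_i-y_i|\le\varphi_i$ and $|y_i-y_{i'}|\le\varphi_{i'}-\varphi_i$. Let $\chi_i$ be the linear part of $y\mapsto\hat\nu_i(\Lambda_iy)$. For small $\delta_i$, (f) holds. Thus $c_i\in C_i\subset C_{i'}$, and $\mathfrak p_i$ is a position with all the required properties.

**Step 2. Choice of a branch.** For $p\in L$, call the intersection of the cells containing $p$ its *fibre*. For a fibre $F$, let $U_k(F)$ be the cell of $\mathcal U_k$ containing it.

*Every fibre that misses $P$ is a cone $V_b$, with $b$ a limit node outside $M$.* Indeed, let $b$ be the union of the initial segments of $p$ that lie in $M$. It is a node, because $M$ is countable. By (g), $b$ and $p$ have the same fibre. If this fibre misses $P$, then $b\notin M$. So $b$ is a limit node, its predecessors lie in $M$, and no node of $M$ lies above it. Hence the fibre is $V_b$.

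Along any $\sigma\in\{0,1\}^{\mathbb N}$, the function $\varphi_\infty$ is constant on fibres. By (d) it vanishes on those that meet $P$. By (c), it exceeds a given $\eta>0$ on at most $2/\eta$ fibres. Together with (a) and (g), this shows that we have an $n$-chain along $\sigma$. By (e), the sets $J_\sigma$ are pairwise disjoint. So $(y_i,\varphi_i)$ is an $n$-scheme.

Distinct fibres are disjoint, so only countably many of them have positive measure for some $|\chi_i|$. By Theorem 3.3 we can therefore fix $\sigma$ such that
$$x:=x_\sigma\in Y,\qquad|\chi_i|(V_b)=0\quad\text{for all }i\text{ and all }b\in J:=J_\sigma.\tag{5.2}$$
From now on, the index $k$ stands for the initial segment of $\sigma$ of length $k$.

*We have $x\in C_k$ for every $k$.* The inequality $|x-y_k|\le\varphi_k$ is part of (3.1). Moreover $|x-c_l|\le2\varphi_l$, so (5.2) gives
$$|\chi_j(x-c_l)|\le2\int\varphi_l\,d|\chi_j|\longrightarrow0\qquad(l\to\infty).$$
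Since $c_l\in\Omega_{k+1}$ for $l>k$, the point $x$ satisfies the weak inequalities defining $\Omega_{k+1}$. By (f), $x\in\Omega_k$.

By (5.1), $\Lambda_k$ converges to some $\Lambda\in\mathbb A$ with $\|\Lambda-\Lambda_\emptyset\|\le1/2$. Hence $\|\Lambda x\|\le2$, and the matrix part $A$ of $\Lambda$ has a continuous inverse. The levels $a_k$ increase strictly to a finite limit $a$, with $a-a_k\ge2\|\Lambda-\Lambda_k\|$. By (f), $g(\Lambda_kx)>a_k$, so $g(\Lambda x)\ge a$. By (a), $g(\Lambda c)\le a+1/k$ for $c\in C_k$. It follows that every $\nu\in\partial g(\Lambda x)$ satisfies, for all $k\ge1$,
$$(\nu,x)\in S(\mathfrak p_k),\qquad\nu(A(c-x))\le1/k\quad\text{for all }c\in C_k.\tag{5.3}$$

We shall prove that $\partial g(\Lambda x)$ is a singleton. By (5.3) and (b), any two of its elements agree on $Z$. Let $\mu$ be their difference, restricted to $Y$. By (5.3), (b) and (h),
$$\mu(1_U\xi)=\mu(1_UWE_t)=\mu(1_UQx)=0\tag{5.4}$$
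for all cells $U$, all $t\in M$, all $\xi\in\mathbb R^n$, all bounded $W:\ell_2\to\mathbb R^n$ and all matrices $Q$. For the middle term we use the continuity of $w\mapsto\langle w,E_t\rangle$ from $\ell_2$ to $X$.

**Step 3. The functional $\mu$ has no mass on any fibre.** For a functional $\nu$ and a fibre $F$, put
$$\nu_F(h):=\lim_k\nu(1_{U_k(F)}h)\qquad(h\in Y).$$
The convergence holds in the norm of $Y^*$, and $\|\nu_F\|=|\nu|(F)$. We show that $\mu_F=0$. Throughout, $\nu$ is an arbitrary element of $\partial g(\Lambda x)$.

*Case 1: $F$ contains a point $p\in P$.* By (c) and (d), $|\nu|(U_k(F)\setminus\{p\})\le1/k$ for large $k$. So $\nu_F$ vanishes on functions that tend to $0$ at $p$. Every $h\in Y$ differs by such a function from $h(p)+W_p(h)E_p$ if $p\in M$, and from a constant if $p\notin T$. Thus $\mu_F=0$ by (5.4).

*Case 2: $F$ misses $P$ and $\varphi_\infty=0$ on $F$.* Then $|\nu|(F)=0$ by (c), so $\mu_F=0$.

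*Case 3: $F=V_b$ with $b\in J$.* Put
$$\lambda(h):=\nu_F(Ah),\qquad\tau:=\frac{x-x(b)}{\varphi_\infty(b)},\qquad\|h\|_b:=\sup_{V_b}|h| .$$
By (3.1), $\tau=\pi e_b$ on $V_b$. For each successor $r<b$, the cells $U_l(F)$ are eventually contained in $V_r$. So (2.3) gives $\sup_{U_l(F)}|h|\to\|h\|_b$. Since $\lambda(h)=\lambda(1_{U_l(F)}h)$, we obtain
$$|\lambda(h)|\le\|\lambda\|\,\|h\|_b\qquad(h\in Y).\tag{5.5}$$

Let $h\in B_Y$, fix $k$, and put
$$c:=x+1_{U_l(F)}(y_k+\varphi_kh-x).$$
Then $|c-y_k|\le\varphi_k$. By (5.2), $\chi_j(c-x)\to0$ as $l\to\infty$, so $c\in C_k$ for large $l$. Hence (5.3) gives $\lambda(y_k+\varphi_kh-x)\le1/k$. The functions $y_k$ and $\varphi_k$ are constant on $V_b$, with values tending to $x(b)$ and $\varphi_\infty(b)$. Letting $k\to\infty$ and using (5.5), we get $\lambda(h)\le\lambda(\tau)$. Thus
$$\|\lambda\|\le\lambda(\tau).\tag{5.6}$$

Consider the subspace
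$$N:=\{h\in Y\mid h(b)=0,\ W_b(h)\pi=0\}.$$
Let $h\in N$ and $\eta>0$. For all but finitely many $\theta$,
$$|h|\le\|W_b(h)\|\,|\theta-\pi\theta|+\eta\qquad\text{on }V_{b\theta}.$$
Since $\theta_0\ne0$, we have $\theta\neq\pi\theta$ for every $\theta\in\Theta$. So there is $\delta\in(0,1)$ such that $|h|\le2\eta$ on $V_{b\theta}$ whenever $|\theta-\pi\theta|<\delta$. On the other cones $V_{b\theta}$ we have $|\tau|=|\pi\theta|\le\sqrt{1-\delta^2}$. It follows that $\|\tau+sh\|_b\le1+2\eta|s|$ for small real $s$. By (5.5) and (5.6), $|\lambda(h)|\le2\eta\|\lambda\|$. As $\eta$ is arbitrary, $\lambda$ vanishes on $N$.

The subspace $N$ is stable under multiplication by $A^{-1}$. Hence $\nu_F$ vanishes on $N$, and so does $\mu_F$. Since $W_b(x)=\varphi_\infty(b)\pi$, every $h\in Y$ differs from some $\xi+Qx$ by an element of $N$. Thus $\mu_F=0$ by (5.4).

**Step 4. Conclusion.** Let $h\in Y$ and $\eta>0$. Only countably many fibres meet $P\cup\operatorname{supp}h$. By Step 3, they can be covered by cells whose $|\mu|$-measures have sum less than $\eta$.

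Every other fibre is a cone $V_b$, with $b$ a limit node at which $h$ is flat. It therefore lies in a cell on which $h$ is within $\eta$ of a constant.

Finitely many of all these cells cover $L$. Any two cells are nested or disjoint, so we may take the cover disjoint. As $\mu(1_U\xi)=0$ for all cells $U$ and all $\xi$, we obtain
$$|\mu(h)|\le\eta\|h\|+\eta\|\mu\| .$$
Hence $\mu=0$, and $g$ is Gâteaux differentiable at $\Lambda x$. $\square$

This completes the proof of Theorem 1.1.

*Remark 5.4.1.* Step 1 almost maximizes a convex function over a shrinking sequence of sets and uses subgradients to keep it large on them. This technique comes from non-renorming theorems; see Day [4] and, for trees, Haydon [10]. Here it produces a point of differentiability.

## 6. FAILURE OF THE MEAN VALUE PROPERTY AND OF THE CRITERIA

In this section $X$ and $f$ are those of Theorem 1.1.

**Corollary 6.1** (No approximate subgradients). *For every $x\in X$ and every $\varepsilon\in[0,1)$,*
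$$\partial^G_\varepsilon f(x)=\partial^G_\varepsilon(-f)(x)=\emptyset .$$

*Proof.* An element $x^*$ of $\partial^G_\varepsilon f(x)$ would satisfy $\langle x^*,\pm v_-\rangle\le-1+\varepsilon<0$ for both signs. For $-f$, use $v_+$. $\square$

*Remark 6.1.1.* The range of $\varepsilon$ is optimal, since $0\in\partial^G_1h(x)$ for every 1-Lipschitz function $h$ and every $x$.

**Corollary 6.2** (Mean value inequality and criteria). *Let $\partial$ be $\partial^G$ or $\partial^H$. Every continuous convex function on $X$ is $\partial$-differentiable on a dense set. Nevertheless, there is a bounded Lipschitz function $h$ on $X$ for which $\partial h$ is everywhere empty. For this function the approximate mean value inequality [2, Theorem 4.2] fails. So does each of the criteria [2, Theorems 5.1–5.6], for coercivity, Lipschitz behavior, cone-monotonicity, quasiconvexity, convexity and maximal monotonicity.*

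*Proof.* The first assertion is Theorem 1.1(i). Put $h:=\arctan f$. Its derivatives at $x$ in the directions $v_-$ and $-v_-$ are both negative, so $\partial h(x)=\emptyset$. The mean value inequality asserts the existence of subgradients, and therefore fails.

The hypotheses on $\partial h$ in the six criteria hold vacuously, with rank $0$ in the Lipschitz criterion and the cone $X$ in the monotonicity criterion. But $h$ is bounded, so it is not coercive, and it is not constant. It has a strict maximum at $x$ on the line $x+\mathbb Rv_-$, so it is neither quasiconvex nor convex. Finally, the empty operator is not maximal monotone. $\square$

**Corollary 6.3** (A closed set without normals). *The Gâteaux differentiability space $X\times\mathbb R$ contains a proper closed subset, with nonempty interior, whose contingent cone at every point has convex hull $X\times\mathbb R$.*

*Proof.* Take the epigraph of $f$; only its boundary points need attention. The contingent cone at $(x,f(x))$ contains $(\pm v_-,-1)$ and all the vectors $(v,\|v\|)$. These generate $X\times\mathbb R$ as a convex cone. $\square$

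*Remark 6.3.1.* The closed subspace $C(L)$ of $X$ is not a Gâteaux differentiability space. Indeed, a continuous function on $L$ never attains its maximum at a single point: it has the same value at a node $t$ as at all but countably many $t\theta$, and it is constant near each point of $L\setminus T$. So the convex function $x\mapsto\max_Lx$ is nowhere Gâteaux differentiable on $C(L)$. Theorem 1.1(i) is thus incompatible with the assertion, made in the preprint [19], that Gâteaux differentiability spaces are stable under closed subspaces.
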